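# On the Equivalence of Process Learnability and Online Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Dawid and Tewari defined two notions of learnability for data drawn from an arbitrary stochastic process, and showed that each coincides with online learnability. Their proof extracts threshold functions from shattered trees and, for regression, also uses chaining over fractional covers. We give a short proof that needs neither tool. The hard process runs along a single random branch of the tree, and the loss class is controlled by writing the loss as a maximum minus a minimum. The argument covers both notions, for binary classification and for regression.

## 1 Introduction

Classical statistical learning theory measures a function by its risk under the distribution that generated an iid sample. A dependent, non-stationary sample has no such distribution. Dawid and Tewari (2022) proposed to use the conditional distribution of each example given its past, and to average the resulting risks along the observed sequence. They call a class *process learnable* if this average can be nearly minimized from the sample, whatever the process.

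Online learning theory makes no probabilistic assumptions, and it requires a prediction before each example is revealed. A process learner sees the whole sample first, so its task looks easier. The main theorem of Dawid and Tewari says that the two tasks are nevertheless feasible for exactly the same classes.

Our aim is a simpler proof of this theorem. The theorem adds new conditions to the classical list of characterizations of online learnability, and that list is the only outside result we use. Three observations replace the remaining machinery.

1. A random branch of a shattered tree already supports a hard process, so there is no need to find thresholds in the class.
2. In regression, shattering only tells us an interval containing the target value. If the label is a random endpoint of that interval, then every value in the interval is optimal for the absolute loss. The target value therefore need not be located more precisely.
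3. We have $|y-f(x)|=\max(f(x),y)-\min(f(x),y)$, and neither term can shatter a deeper tree than the class itself.

Sections 2 and 3 set up notation and recall the online theory. For binary classification, we treat process learnability in Section 4 (Theorem 4) and its prequential variant in Section 5 (Theorem 6). Section 6 does the same for regression (Theorem 9). Appendix A handles the loss class, and Appendix B proves the lower bounds.

### 1.1 Related Work

The only earlier proof we know is that of Dawid and Tewari (2022). For sample size $n$, their binary lower bound starts by finding $2^{2^n+1}$ thresholds in the class. This uses the theorem of Shelah and Hodges, in the form given by Alon et al. (2019). They then encode the thresholds as bit strings, and reveal prefixes of a random string according to a walk whose steps halve in length. We keep their walk and remove the extraction and the encoding. Our Lemmas 3 and 5 are routine decompositions that also appear in their paper. We prove them again for completeness.

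Their lower bound for regression rests on a real-valued extraction theorem of Jung, Kim and Tewari (2020). Daskalakis and Golowich (2022) found a flaw in its proof and established a version with weaker bounds. Conant and Terry (2026) later recovered the bounds originally claimed. Both repairs use Ramsey-type arguments on trees. The upper bound for regression uses the chaining and fractional covering theorems of Block, Dagan and Rakhlin (2021). Our proof uses none of these results.

Two of our ingredients have close relatives elsewhere. Random branches are a standard source of online lower bounds (Ben-David, Pál and Shalev-Shwartz, 2009). Bousquet et al. (2021) use, under iid sampling, the fact that a label lying deeper on the branch than the entire sample cannot be predicted. It is also known that truncation cannot increase fat shattering dimension. See Attias and Hanneke (2023), and Doron-Arad, Mehalel and Mossel (2026) for clipping in the sequential setting. We apply this fact with the label as the truncation level.

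## 2 Preliminaries

Let $\mathcal F$ be a nonempty class of functions from $\mathcal X$ to $\mathcal Y$, and put $\mathcal Z=\mathcal X\times\mathcal Y$. In *binary classification*, $\mathcal Y=\{-1,+1\}$ and $\ell((x,y),f)=\mathbb 1[y\ne f(x)]$. In *regression*, $\mathcal Y=[-1,1]$ and $\ell((x,y),f)=|y-f(x)|$. We write $\ell(P,f)=\mathbb E_{z\sim P}\,\ell(z,f)$, and we write $\ell\circ\mathcal F$ for the loss class $\{\ell(\cdot,f):f\in\mathcal F\}$. As usual, the quantities whose expectations we take are assumed measurable.

A process is any joint law $\mathbf P$ of $Z_{1:n}=(Z_1,\dots,Z_n)$ on $\mathcal Z^n$. Let $P_t$ be the conditional law of $Z_t$ given $Z_{1:t-1}$ under $\mathbf P$. The average conditional risk and the empirical risk are

$$
L_n(f)=\frac1n\sum_{t=1}^n\ell(P_t,f),\qquad
\widehat L_n(f)=\frac1n\sum_{t=1}^n\ell(Z_t,f).
$$

A learning rule $\widehat f_n$ maps $Z_{1:n}$ to a member of $\mathcal F$. Empirical risk minimization (ERM) returns a function $\widehat f_n^{\rm ERM}$ whose empirical risk is within $1/n$ of the infimum over $\mathcal F$.

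## 3 The Online Setting

An online learner chooses $\widehat f_{t-1}\in\mathcal F$, possibly at random, after seeing $z_{1:t-1}$. The class is *online learnable* if

$$
V_n^{\rm online}(\mathcal F)=\inf_{\widehat f_{0:n-1}}\ \sup_{z_{1:n}}\
\mathbb E\Big[\frac1n\sum_{t=1}^n\ell(z_t,\widehat f_{t-1})-\inf_{f\in\mathcal F}\frac1n\sum_{t=1}^n\ell(z_t,f)\Big]
$$

tends to zero.

For a bounded class $\mathcal G$ of real functions on any domain, define

$$
U_n(\mathcal G)=\sup\ \mathbb E\,\sup_{g\in\mathcal G}\Big|\frac1n\sum_{t=1}^n\big(g(W_t)-\mathbb E[g(W_t)\mid\mathcal A_{t-1}]\big)\Big|.
$$

The outer supremum ranges over all filtrations $(\mathcal A_t)$ and all adapted sequences $W_{1:n}$ in the domain. The *uniform martingale law of large numbers* (UMLLN) holds for $\mathcal G$ if $U_n(\mathcal G)\to0$. Directly from the definition, every process satisfies

$$
\mathbb E\sup_{f\in\mathcal F}\big|L_n(f)-\widehat L_n(f)\big|\le U_n(\ell\circ\mathcal F).\tag{1}
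$$

A *tree* of depth $d$ is a complete binary tree with levels $0,\dots,d-1$ and a point of $\mathcal X$ at each node. A *branch* is a sequence of signs $b=b_{0:d-1}$, telling us which way to turn at each level. It visits points $x_0,\dots,x_{d-1}$, where $x_i$ depends only on $b_{0:i-1}$. The tree is *shattered* by $\mathcal F$ if every branch has some $f\in\mathcal F$ with $f(x_i)=b_i$ for all $i$.

The Littlestone dimension $\operatorname{Ldim}(\mathcal F)$ is the supremum of the depths of shattered trees (Littlestone, 1988). The sequential Rademacher complexity $\mathfrak R_n^{\rm seq}(\mathcal F)$ is the supremum, over trees of depth $n$, of $\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i b_if(x_i)$, where $b$ is a uniformly random branch.

**Theorem 1** (Ben-David, Pál and Shalev-Shwartz, 2009; Rakhlin, Sridharan and Tewari, 2015a,b). *In binary classification, over any input space, these conditions are equivalent:*

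1. *$\mathcal F$ is online learnable.*
2. *The UMLLN holds for $\mathcal F$.*
3. *$\operatorname{Ldim}(\mathcal F)<\infty$.*
4. *$\mathfrak R_n^{\rm seq}(\mathcal F)\to0$.*

## 4 Process Learnability

The worst case excess risk of a rule, and the corresponding minimax value, are

$$
V_n^{\rm gen}(\widehat f_n,\mathcal F)=\sup_{\mathbf P}\mathbb E\Big[L_n(\widehat f_n)-\inf_{f\in\mathcal F}L_n(f)\Big],\qquad
V_n^{\rm gen}(\mathcal F)=\inf_{\widehat f_n}V_n^{\rm gen}(\widehat f_n,\mathcal F).
$$

**Definition 1** (Dawid and Tewari). The class $\mathcal F$ is *process learnable* if $V_n^{\rm gen}(\mathcal F)\to0$. It is *process learnable via ERM* if $V_n^{\rm gen}(\widehat f_n^{\rm ERM},\mathcal F)\to0$.

We begin with the lower bound.

**Theorem 2.** *In binary classification, if $\operatorname{Ldim}(\mathcal F)\ge2^n$, then $V_n^{\rm gen}(\mathcal F)\ge1/8$.*

The proof is in Appendix B. The process walks down a random branch, and at each time a coin decides whether it jumps ahead. If it declines a jump, it never reaches that jump's destination. The destination still carries half the mass of $P_t$, and the sample says nothing about its label.

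In the other direction, ERM succeeds whenever the loss class obeys the UMLLN.

**Lemma 3.** *For either loss, $V_n^{\rm gen}(\widehat f_n^{\rm ERM},\mathcal F)\le2U_n(\ell\circ\mathcal F)+1/n$.*

*Proof.* Put $\Delta=\sup_f|L_n(f)-\widehat L_n(f)|$. For every $f\in\mathcal F$,

$$
L_n(\widehat f_n^{\rm ERM})\le\widehat L_n(\widehat f_n^{\rm ERM})+\Delta\le\widehat L_n(f)+\Delta+\tfrac1n\le L_n(f)+2\Delta+\tfrac1n .
$$

Take the infimum over $f$, then take expectations and apply (1). ∎

These two bounds give the main theorem.

**Theorem 4.** *In binary classification, each of the following is equivalent to the conditions of Theorem 1:*

- *$\mathcal F$ is process learnable.*
- *$\mathcal F$ is process learnable via ERM.*

*Proof.* If $\operatorname{Ldim}(\mathcal F)<\infty$, then $U_n(\ell\circ\mathcal F)\to0$ by Lemma 10 in Appendix A, so ERM learns $\mathcal F$ by Lemma 3. If $\operatorname{Ldim}(\mathcal F)=\infty$, then Theorem 2 gives $V_n^{\rm gen}(\mathcal F)\ge1/8$ for every $n$. ∎

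## 5 Prequential Learnability

The second notion scores an online learner by its conditional risks. With the learner's internal randomness independent of the data, let

$$
V_n^{\rm preq}(\mathcal F)=\inf_{\widehat f_{0:n-1}}\ \sup_{\mathbf P}\
\mathbb E\Big[\frac1n\sum_{t=1}^n\ell(P_t,\widehat f_{t-1})-\inf_{f\in\mathcal F}L_n(f)\Big].
$$

**Definition 2** (Dawid and Tewari). The class $\mathcal F$ is *prequentially learnable* if $V_n^{\rm preq}(\mathcal F)\to0$.

**Lemma 5.** *For either loss,*

$$
0\le V_n^{\rm online}(\mathcal F)\le V_n^{\rm preq}(\mathcal F)\le V_n^{\rm online}(\mathcal F)+U_n(\ell\circ\mathcal F).
$$

*Proof.* Constant sequences give the first inequality, and deterministic processes give the second. For the third, fix a learner and a process. Since $\widehat f_{t-1}$ is chosen before $Z_t$ is seen, $\mathbb E\,\ell(P_t,\widehat f_{t-1})=\mathbb E\,\ell(Z_t,\widehat f_{t-1})$. By (1), the expectation in the definition of $V_n^{\rm preq}$ is therefore at most

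$$
\mathbb E\Big[\frac1n\sum_{t=1}^n\ell(Z_t,\widehat f_{t-1})-\inf_{f\in\mathcal F}\widehat L_n(f)\Big]+U_n(\ell\circ\mathcal F).
$$

Conditioning on $Z_{1:n}$ bounds the first term by the learner's worst case online regret. Now take the supremum over processes and the infimum over learners. ∎

**Theorem 6.** *In binary classification, prequential learnability is equivalent to the conditions of Theorem 1.*

*Proof.* By Lemma 5, prequential learnability implies online learnability. Conversely, under the conditions of Theorem 1 we have $V_n^{\rm online}(\mathcal F)\to0$, and $U_n(\ell\circ\mathcal F)\to0$ by Lemma 10. Lemma 5 then gives $V_n^{\rm preq}(\mathcal F)\to0$. ∎

## 6 The Regression Setting

### 6.1 Online Learnability

Fix $\gamma>0$. A tree is *$\gamma$-shattered* by $\mathcal F$ if its nodes can be given real *witnesses* with the following property. For each branch $b$, with points $x_i$ and witnesses $s_i$, some $f\in\mathcal F$ satisfies

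$$
b_i\big(f(x_i)-s_i\big)\ge\gamma\quad\text{for all } i.
$$

We say that such an $f$ *realizes* the branch. The sequential fat shattering dimension $\operatorname{sfat}_\gamma(\mathcal F)$ is the supremum of the depths of $\gamma$-shattered trees. Shattering by a binary class is the special case in which $\gamma=1$ and all witnesses are zero.

**Theorem 7** (Rakhlin, Sridharan and Tewari, 2015a,b). *Theorem 1 remains true in regression when condition 3 is replaced by: $\operatorname{sfat}_\gamma(\mathcal F)<\infty$ for every $\gamma>0$.*

### 6.2 Process and Prequential Learnability

The counterpart of Theorem 2 is also proved in Appendix B.

**Theorem 8.** *In regression, if $\operatorname{sfat}_\gamma(\mathcal F)\ge2^n/\gamma$, then $V_n^{\rm gen}(\mathcal F)\ge\gamma/4$.*

**Theorem 9.** *In regression, each of the following is equivalent to the conditions of Theorem 7:*

- *$\mathcal F$ is process learnable.*
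- *$\mathcal F$ is process learnable via ERM.*
- *$\mathcal F$ is prequentially learnable.*

*Proof.* If the conditions of Theorem 7 hold, then $U_n(\ell\circ\mathcal F)\to0$ by Lemma 10, and Lemmas 3 and 5 give all three statements. If they fail, then $\operatorname{sfat}_\gamma(\mathcal F)=\infty$ for some $\gamma>0$, and $\mathcal F$ is not online learnable. Theorem 8 rules out the first two statements, and Lemma 5 rules out the third. ∎

## 7 Conclusion

We have proved the four equivalence theorems of Dawid and Tewari by working directly with shattered trees. The shorter argument also gives better lower bounds. In classification it needs a tree of depth $2^n$, whereas the route through thresholds uses a depth triply exponential in $n$. In regression it improves the bound $\gamma/500$ to $\gamma/4$. Both proofs apply even to rules that output functions outside $\mathcal F$.

We have not tried to find the exact rate at which $V_n^{\rm gen}(\mathcal F)$ decays for a given class. By the proof of Lemma 10, any bound on $U_n$ in terms of the sequential dimensions yields a rate for ERM. It would be interesting to know when another rule does substantially better.

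## Appendix A: From the Function Class to the Loss Class

One argument serves for both losses.

**Lemma 10.** *Suppose that $\operatorname{Ldim}(\mathcal F)<\infty$ in binary classification, or that $\operatorname{sfat}_\gamma(\mathcal F)<\infty$ for all $\gamma>0$ in regression. Then $U_n(\ell\circ\mathcal F)\to0$.*

*Proof.* Define two $\mathcal Y$-valued classes on $\mathcal Z$:

$$
\mathcal F^\vee=\{(x,y)\mapsto\max(f(x),y):f\in\mathcal F\},\qquad
\mathcal F^\wedge=\{(x,y)\mapsto\min(f(x),y):f\in\mathcal F\}.
$$

The absolute loss equals $\max(f(x),y)-\min(f(x),y)$, and the 0-1 loss is half of this. Hence

$$
U_n(\ell\circ\mathcal F)\le U_n(\mathcal F^\vee)+U_n(\mathcal F^\wedge).
$$

Suppose $\mathcal F^\vee$ $\gamma$-shatters a tree, and consider a node with point $(x,y)$ and witness $s$. Some branch takes the sign $-1$ at this node, which forces $y\le s-\gamma$. Consequently, for every $f$,

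$$
\max(f(x),y)\ge s+\gamma\iff f(x)\ge s+\gamma,\qquad
\max(f(x),y)\le s-\gamma\iff f(x)\le s-\gamma .
$$

Erasing the labels $y$ thus leaves a tree that $\mathcal F$ $\gamma$-shatters with the same witnesses. The same holds for $\mathcal F^\wedge$, by reversing signs.

So neither class has a larger Littlestone dimension (in classification) or sequential fat shattering dimension (in regression) than $\mathcal F$. By Theorem 1 or Theorem 7, with $\mathcal Z$ as the input space, both classes obey the UMLLN. ∎

## Appendix B: Proofs of the Lower Bounds

Both proofs use the halving walk of Dawid and Tewari. Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform bits in $\{0,1\}$, and set

$$
I_0=0,\qquad I_t=I_{t-1}+\epsilon_t2^{n-t},\qquad J_t=I_{t-1}+2^{n-t}.
$$

At time $t$ the walk either stays at $I_{t-1}$ or jumps to $J_t$. All these indices lie in $\{0,\dots,2^n-1\}$. Since $2^{n-t}$ exceeds the sum of all later step lengths,

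$$
\epsilon_t=0\quad\Longrightarrow\quad I_1,\dots,I_n<J_t.\tag{2}
$$

**Proof of Theorem 2.** Take a shattered tree of depth $2^n$. The points $x_i$ on any branch $b$ are distinct, since at a second visit to a point only one sign could be realized. Let $\mathbf P_b$ be the law of the sequence

$$
Z_t=(x_{I_t},b_{I_t}),\qquad t=1,\dots,n.
$$

Under $\mathbf P_b$, the past $Z_{1:t-1}$ determines $I_{t-1}$. Hence $P_t$ gives mass $1/2$ to each of the examples indexed by $I_{t-1}$ and $J_t$. Some $f\in\mathcal F$ labels the whole branch correctly, so $\inf_fL_n(f)=0$.

Now draw $b$ uniformly, independently of the walk. A supremum over processes is at least an average over $b$, so every rule satisfies

$$
V_n^{\rm gen}(\widehat f_n,\mathcal F)\ge\frac1{2n}\sum_{t=1}^n\mathbb P\big(\widehat f_n(x_{J_t})\ne b_{J_t}\big).
$$

Condition on any value of $\epsilon_{1:n}$ with $\epsilon_t=0$. This fixes $j=J_t$. By (2), the sample is a function of $b_{0:j-1}$, and so is the point $x_j$. Thus $\widehat f_n(x_j)$ is independent of the uniform sign $b_j$, and differs from it with probability $1/2$. Since $\mathbb P(\epsilon_t=0)=1/2$, each probability in the sum is at least $1/4$. ∎

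**Proof of Theorem 8.** Take a $\gamma$-shattered tree of depth at least $2^n/\gamma$.

*Skipping repeated points.* Suppose a point $x$ occurs $k$ times on a branch. Choose a function realizing this branch and, for each occurrence, a function realizing a branch that first departs from it there. Any two of these $k+1$ branches split at a node carrying $x$. The $k+1$ function values at $x$ are therefore pairwise at least $2\gamma$ apart in $[-1,1]$, which gives $k\le1/\gamma$. So every branch contains at least $2^n$ distinct points.

Descend the tree by tossing a fair sign at each node, and let $f^\star$ realize the resulting branch. Record the point, witness and sign at each node whose point has not occurred earlier on the branch. Call the first $2^n$ records $(x_i,s_i,b_i)$, for $0\le i<2^n$. Let $H_i$ be the sequence of signs tossed before reaching the node of record $i$. Whether a node is recorded is settled before its sign is tossed. Hence $b_i$ is uniform given $H_i$, while $H_i$ determines $x_i$, $s_i$ and all earlier records.

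*Choosing the labels.* The interval

$$
K_i=\{v\in[-1,1]:b_i(v-s_i)\ge\gamma\}
$$

contains $f^\star(x_i)$. Let $Q_i$ be the law of $(x_i,Y)$, where $Y$ is the left or right endpoint of $K_i$ according to a fair coin. For $a\le c$ we have

$$
\tfrac12|v-a|+\tfrac12|v-c|=\tfrac12(c-a)+\operatorname{dist}(v,[a,c]).
$$

Therefore every function $g$ satisfies

$$
e_i(g):=\ell(Q_i,g)-\ell(Q_i,f^\star)=\operatorname{dist}(g(x_i),K_i)\ge\max\big\{0,\ \gamma-b_i(g(x_i)-s_i)\big\}.\tag{3}
$$

*Running the walk.* Run the walk independently of the branch, and draw $Z_t$ from $Q_{I_t}$ using a fresh endpoint coin. Each fixed branch defines a process. Under that process $Z_{1:t-1}$ determines $I_{t-1}$, because the $x_i$ are distinct, and so $P_t=\frac12(Q_{I_{t-1}}+Q_{J_t})$. Compare the rule with $f^\star$, drop the nonnegative terms $e_{I_{t-1}}(\widehat f_n)$, and average over the branch. This gives

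$$
V_n^{\rm gen}(\widehat f_n,\mathcal F)\ge\frac1{2n}\sum_{t=1}^n\mathbb E\,e_{J_t}(\widehat f_n).
$$

Condition on the endpoint coins and on any value of $\epsilon_{1:n}$ with $\epsilon_t=0$, and put $j=J_t$. By (2), the sample is a function of $H_j$, and hence so is $\widehat f_n(x_j)-s_j$. Its product with $b_j$ has mean zero, so (3) shows that $e_j(\widehat f_n)$ has conditional mean at least $\gamma$. Since $\mathbb P(\epsilon_t=0)=1/2$ and $e_{J_t}\ge0$ always, each expectation in the sum is at least $\gamma/2$. ∎
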